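# The Oracle Complexity of Smooth Convex Semi-Infinite Minimax Problems in Terms of the Gradients and Slacks at a Solution

Claude

*Autonomous unpublished manuscript*

**Abstract—**Constraint transcription replaces a continuum of inequalities by integrals. We ask how many evaluations of such integrals are needed to solve a functional inequality constrained minimax problem. The data are assumed convex and $L$-smooth in the decision vector and Hölder continuous in the index. The domain has diameter $R$, and a Slater point is given. From the gradients and slacks at one solution we define an integer $k_\varepsilon$. A randomized procedure finds, with high probability, a feasible $\varepsilon$-optimal point in $O(\sqrt{LR^2/\varepsilon}+k_\varepsilon\Lambda^7)$ evaluations. Here $\Lambda$ is logarithmic in $1/\varepsilon$, and the bound is independent of the number of variables. Conversely, any Hölder continuous gradients and slacks satisfying the unconstrained optimality condition generate a family of problems on which every randomized method needs $\Omega(\sqrt{LR^2/\varepsilon}+k_\varepsilon)$ evaluations. In particular, on an index interval with gradients Lipschitz in the index, the problem has the same order of complexity as smooth unconstrained convex minimization. Only evaluations are counted, not arithmetic.

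**Keywords—**Functional inequality constraints, Minimax, Semi-infinite programming, Constraint transcription, Oracle complexity, Kolmogorov widths.

## 1. INTRODUCTION

We study the problem

$$\min_{x\in X}\ \max_{y\in\Omega} f_0(x,y) \tag{1a}$$

$$\text{subject to:}\quad f_i(x,y)\le 0,\qquad \forall\,y\in\Omega,\quad i=1,\dots,l. \tag{1b}$$

Here $X\subset\mathbb R^n$ is compact and convex with Euclidean diameter at most $R$, and $\Omega\subset[0,1]^d$ is compact. Write $\psi(x)=\max_y f_0(x,y)$, and let $\alpha^\star$ be the optimal value. An *$\varepsilon$-solution* is a point of $X$ that satisfies (1b) exactly and has $\psi(x)\le\alpha^\star+\varepsilon$. We make three assumptions, with known constants.

ASSUMPTION (A1). *Each $f_i(\cdot,y)$, $0\le i\le l$, is convex on $\mathbb R^n$. Its gradient is $L$-Lipschitz in $x$, with $L>0$, and continuous in $y$.*

ASSUMPTION (A2). *For $x\in X$, we have $|\nabla_xf_i(x,y)|\le G$ and $|f_i(x,y)-f_i(x,y')|\le M\|y-y'\|_\infty^\mu$, where $0<\mu\le1$.*

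ASSUMPTION (A3). *A point $x^0\in X$ and a number $\Gamma>0$ are given with $\psi(x^0)\le\alpha^\star+\Gamma$ and $f_i(x^0,y)\le-\Gamma$ for all $y$ and all $i\ge1$.*

Any strictly feasible point satisfies (A3) once the constraints are multiplied by a suitable constant. All other constants refer to the scaled constraints.

Jiang, Teo and Yan [1], building on [2], treat (1) for $d=1$ by minimizing

$$\Phi(x)=\int_\Omega\Big[g(f_0(x,y)-\alpha)+\sum_{i=1}^l g(f_i(x,y))\Big]dy,$$

where $g$ is a smoothed positive part, and then adjusting the level $\alpha$. They allow nonconvex data and obtain bounds on $\alpha^\star$, but no bound on the work. The attraction of this approach is that $\nabla\Phi$ is a single weighted integral of gradients. One adjoint computation produces it, however many inequalities are present. Can such integrals make (1) as cheap as a smooth unconstrained problem, and if so, when?

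To make the question precise, let a *call* specify $x\in X$, $v\in\mathbb R^n$ and finite nonnegative measures $p_i$ on $\Omega$. It returns

$$f_i(x,\cdot),\qquad \langle\nabla_xf_i(x,\cdot),v\rangle\quad(0\le i\le l),\qquad \sum_{i=0}^l\int_\Omega\nabla_xf_i(x,y)\,p_i(dy). \tag{2}$$

These are one forward, one tangent and one adjoint evaluation. We count calls, and regard computations on the returned data as exact and free.

For finitely many functions, $O(\varepsilon^{-1/2})$ evaluations of the *full Jacobian* suffice [3,4], but each may cost one call per function. Smoothing, extragradient and sliding methods [4–6] need about $\varepsilon^{-1}$ Jacobian products. The same order is known for semi-infinite programs that are concave in the index [7]. For bilinear games between a ball and a simplex, Karmarkar, O'Carroll and Sidford [8] reduced the count to $\varepsilon^{-2/3}$, up to logarithms. This matches the deterministic lower bound of Kornowski and Shamir [9], and these two results are the closest to ours. They concern the worst matrix with bounded rows. They do not use the similarity of neighbouring inequalities, or the fact that most inequalities are inactive. The classical reduction theory [10] uses both, but only near a nondegenerate solution.

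In this paper, we show that one number accounts for both effects, globally and without nondegeneracy. Fix any solution $x^\star$ and put

$$a_i(y)=\nabla_xf_i(x^\star,y),\qquad \beta_0(y)=\alpha^\star-f_0(x^\star,y),\qquad \beta_i(y)=-f_i(x^\star,y)\quad(i\ge1).$$

The *critical dimension* $k_\varepsilon$ is the least integer $k\ge1$ for which some subspace $V^\star$ of dimension at most $k$ satisfies

$$\operatorname{dist}(a_i(y),V^\star)\le k^{3/2}\,\frac{\varepsilon+\beta_i(y)}{R},\qquad\forall\,y\in\Omega,\quad 0\le i\le l. \tag{3}$$

Under (A1)–(A3), Theorem 1 gives a randomized method whose number of calls is of order

$$\sqrt{LR^2/\varepsilon}+k_\varepsilon,$$

up to a polylogarithmic factor on the second term. The method knows neither $x^\star$ nor $V^\star$. Theorem 2 shows that both terms are necessary on the family generated by any Hölder continuous pair $(a,\beta)$ satisfying the unconstrained optimality condition. Section 5 estimates $k_\varepsilon$. It is $O(\varepsilon^{-2/5})$ for Lipschitz gradients on an interval. For every $d$, it is $O(\varepsilon^{-1/3})$ if the gradients are Lipschitz and the slack grows quadratically away from finitely many points.

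The main idea is to tighten each inequality in proportion to the distance of its gradient from a learned subspace. At $x^\star$, this margin is absorbed by slack or by curvature, unless the gradient carries a direction that remains to be learned. We combine this with several known devices:

- sliding [4] and extragradient steps [6];
- improving a matrix model whenever a step fails [8], here by Broyden's update [11];
- exponential weights with quadratic corrections and several learning rates [12,13];
- sampling constraints according to their weights [14].

## 2. AUXILIARY AND APPROXIMATE PROBLEMS

We assume $\varepsilon<GR$, since otherwise $x^0$ is an $\varepsilon$-solution. By (A2), there is a set $Y\subset\Omega$ of at most $(1+(8M/\varepsilon)^{1/\mu})^d$ points such that replacing $\Omega$ by $Y$ lowers each $\max_yf_i(x,y)$, $x\in X$, by at most $\varepsilon/8$. Put $\mathcal J=\{0,\dots,l\}\times Y$ and

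$$\Lambda=\Big\lceil C_0\log\Big(2+|\mathcal J|+\frac{GR+LR^2}{\varepsilon}\Big)\Big\rceil. \tag{4}$$

Here $C_0$ is a large absolute constant. It ensures that the finitely many fixed polynomials in $|\mathcal J|$, $GR/\varepsilon$, $LR^2/\varepsilon$ and $\Lambda$ that occur below are at most $2^\Lambda$.

Given a level $\alpha$ and $j=(i,y)\in\mathcal J$, let $\phi_j(x)=f_0(x,y)-\alpha$ if $i=0$, and $\phi_j(x)=f_i(x,y)$ otherwise. For a subspace $V$ and a coefficient $\kappa>0$, our auxiliary cost is

$$F(x,V,\alpha)=\max_{j\in\mathcal J}\big\{\phi_j(x)+\kappa\operatorname{dist}(\nabla\phi_j(x),V)\big\}. \tag{5}$$

The first lemma restores exact feasibility.

LEMMA 1. *Let $x\in X$ and $s\ge0$. Suppose that $f_0(x,\cdot)\le\alpha+s$ and $f_i(x,\cdot)\le s$, $i\ge1$, on $\Omega$. Then $x'=(\Gamma x+sx^0)/(\Gamma+s)$ is feasible, and $\alpha^\star\le\psi(x')\le\alpha+2s$.*

PROOF. Convexity and (A3) give feasibility, and then

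$$0\le\psi(x')-\alpha^\star\le\frac{\Gamma}{\Gamma+s}(\alpha+2s-\alpha^\star).$$

The last bracket is therefore nonnegative, and the claim follows. ∎

We shall use the standard inequality [3, Theorem 2.1.5]

$$\frac{|\nabla\phi_j(x')-\nabla\phi_j(x)|^2}{2L}\le\phi_j(x')-\phi_j(x)-\langle\nabla\phi_j(x),x'-x\rangle\le\frac L2|x'-x|^2. \tag{6}$$

Given points $\zeta_0=x_0,\zeta_1,\dots,\zeta_T$ of $X$, define

$$\tilde x_t=\frac{(T+t-1)x_{t-1}+\zeta_{t-1}}{T+t},\qquad x_t=\frac{(T+t-1)x_{t-1}+\zeta_t}{T+t}. \tag{7}$$

Put $a_{tj}=\nabla\phi_j(\tilde x_t)$ and $\ell_{tj}(z)=\phi_j(\tilde x_t)+\langle a_{tj},z-\tilde x_t\rangle$. Let $\pi_{1j}=0$ and

$$\pi_{tj}=\big(2L[\phi_j(\tilde x_{t-1})-\ell_{tj}(\tilde x_{t-1})]\big)^{1/2},\qquad t\ge2.$$

One call for each $t$ gives all these numbers. By (6) and (7),

$$|a_{tj}-a_{t-1,j}|\le\pi_{tj}\le 2LR/T. \tag{8}$$

LEMMA 2. *For every $j$,*

$$2T\phi_j(x_T)\le T\phi_j(x_0)+\sum_t\ell_{tj}(\zeta_t)+\frac LT\sum_t|\zeta_t-\zeta_{t-1}|^2-\frac{T}{4L}\sum_t\pi_{tj}^2.$$

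PROOF. Omit $j$. We have $\ell_1(x_0)=\phi(x_0)$ and

$$(T+t)\ell_t(x_t)=(T+t-1)\ell_t(x_{t-1})+\ell_t(\zeta_t).$$

For $t\ge2$, (8) gives

$$\ell_t(x_{t-1})-\ell_{t-1}(x_{t-1})=-\frac{\pi_t^2}{2L}+\langle a_t-a_{t-1},x_{t-1}-\tilde x_{t-1}\rangle\le-\frac{\pi_t^2}{4L}+L|x_{t-1}-\tilde x_{t-1}|^2.$$

Sum over $t$. Then use $x_t-\tilde x_t=(\zeta_t-\zeta_{t-1})/(T+t)$ and $\phi(x_T)\le\ell_T(x_T)+\frac L2|x_T-\tilde x_T|^2$. ∎

The next lemma is a form of the determinant argument of [15].

LEMMA 3. *Let $u_1,\dots,u_N$ have norm at most $K$ and distance at most $1$ from a subspace of dimension at most $k$. If each has distance greater than $2$ from the span of its predecessors, then $N\le2k\log_2K$.*

PROOF. Since $K>2$, we may assume $N>k$. The Gram determinant exceeds $4^N$. The $k$ largest eigenvalues of the Gram matrix sum to at most $NK^2$. The others sum to at most $N$, by the Eckart–Young theorem. The inequality of the means gives

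$$4^N<\Big(\frac{NK^2}{k}\Big)^k\Big(\frac N{N-k}\Big)^{N-k}\le2^NK^{2k}.\qquad∎$$

## 3. A COMPUTATIONAL PROCEDURE

The procedure receives an integer $k\ge k_\varepsilon$; Remark 1 removes the need to know one. Since $k_\varepsilon\le\lceil GR/\varepsilon\rceil$, we may take $k\le\lceil GR/\varepsilon\rceil$.

The basic unit is a *stage*. Its input is a point $x_0$, a subspace $V$, a level $\alpha$ and a tolerance $\tau\ge\varepsilon/64$. Let $m$ be the least multiple of $\Lambda^3$ such that

$$m\ge1400k\Lambda^4,\qquad T:=\Lambda^2m\ge1000R\sqrt{L/\tau}. \tag{9}$$

Put

$$\rho=\frac R{\sqrt T},\qquad\delta=\frac\Lambda T,\qquad\kappa=\frac{63\Lambda\rho}{T},\qquad\theta=\frac{189\Lambda\rho}{m}=\frac{189R}{m^{3/2}},\qquad D(z,z')=\frac{\Lambda|z-z'|^2}{R^2}.$$

The times $t=1,\dots,T$ are divided into consecutive *blocks* of length $m$. Each block is divided into *epochs* of length $\Lambda^3$.

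A *row* is a pair $(j,\nu)$ with $j\in\mathcal J$ and $\nu\in\{2^{-i-1}R/(\rho\tau):i=0,\dots,\Lambda\}$. There is also one null row, at which the vector $u$ and the matrices below vanish. The rows carry weights $w$, with sum $W$. Exponentials, squares and products of vectors indexed by rows are taken entrywise. Relative entropy is denoted by $\mathrm{KL}$.

**Stage**

STEP 0. Set all weights to $1$, and $z=\zeta_0=x_0$. Perform Steps 1–5 for $t=1,\dots,T$.

STEP 1. Compute $\tilde x_t$ and $\pi_{tj}$. If $t$ opens an epoch, draw $64\Lambda$ independent standard Gaussian vectors $\xi$ in $V^\perp$, and put

$$\sigma_{tj}=\Big(\frac1{32\Lambda}\sum_\xi\langle a_{tj},\xi\rangle^2\Big)^{1/2}.$$

Otherwise put $\sigma_{tj}=\max\{0,\sigma_{t-1,j}-2\pi_{tj}\}$. If $t$ opens a block, let $b_j$ be the orthogonal projection of $a_{tj}$ on $V$.

STEP 2. Put

$$\Upsilon_{tj}=\frac{\tau^2}{R^2}+2\sum_{\substack{s\le t\\ s\text{ opens a block}}}\sigma_{sj}^2+2m\sum_{s\le t}\pi_{sj}^2.$$

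Set the weight of $(j,\nu)$ to zero if $2\nu\rho\sqrt{\Upsilon_{tj}}>1$. Let $u(\xi)$ have the entries $\nu(\ell_{tj}(\xi)+\theta\sigma_{tj}-\tau)$. Let $A$ and $B$ have the rows $\nu a_{tj}$ and $\nu b_j$, always with the current $b_j$, and put $E=A-B$. Set $\bar\lambda=1$.

STEP 3. Put $q=w/W$. For $0\le\lambda\le\bar\lambda$, let $z'$ minimize over $\xi\in X$ the smooth strongly convex function

$$\log\big\langle q,e^{\lambda(u(z)+B(\xi-z))}\big\rangle+\lambda\langle E^{\top}q,\xi\rangle+\lambda D(\xi,\zeta_{t-1})+D(\xi,z). \tag{10}$$

Let $p$ be the probability vector proportional to $qe^{\lambda(u(z)+B(z'-z))}$, and put $\Delta(\lambda)=D(z',z)+\mathrm{KL}(p\|q)$. Choose $\lambda=\bar\lambda$ if $\Delta(\bar\lambda)\le\delta$. Otherwise choose the least $\lambda$ with $\Delta(\lambda)=\delta$, which exists because $\Delta$ is continuous and $\Delta(0)=0$. Put $g=E^\top(p-q)$.

STEP 4. Distinguish two cases.

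(a) If $\rho|g|\le\delta$, *accept* this pass. Put $v=z'-z$ and $r=Ev$. Replace $w$ by $we^{\lambda u(z')-r^2}$ and $\bar\lambda$ by $\bar\lambda-\lambda$. Replace $z$ by the projection of $z'-\lambda R^2g/(2\Lambda)$ on $X$.

(b) Otherwise *reject* it. Put $v=\rho g/|g|$ and $r=Ev$, and replace $w$ by $we^{-r^2}$.

In both cases, if $v\ne0$, replace each $b_j$ by $b_j+\langle a_{tj}-b_j,v\rangle v/|v|^2$. If $\bar\lambda>0$, return to Step 3.

STEP 5. Put $\zeta_t=\sum\lambda z'$, summed over the accepted passes at time $t$, and compute $x_t$ from (7). If $t$ closes an epoch, draw one accepted pass of that epoch, each with probability $\lambda/\Lambda^3$. Then draw a row from its vector $p$. If the pass belongs to time $s$ and the row is $(j,\nu)$, adjoin $a_{sj}$ to $V$.

END of Stage.

The stage stops and *fails* as soon as it has made more than $41T$ passes. It also fails if, at the end, $\log W>5\Lambda$ or $\sum_t|\zeta_t-\zeta_{t-1}|^2>5R^2$. Otherwise it *succeeds* and returns $x_T$.

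The matrix $B$ is known explicitly, and (10) uses only $u(z)$ and $A^\top q$ in addition. Hence a pass needs at most three calls.

**Computational Procedure**

STEP 0. Set $x=x^0$, $V=\{0\}$, $\alpha=\psi(x^0)$ and $\omega=GR$.

STEP 1. If $\omega\le\varepsilon/4$, return the point $x'$ of Lemma 1, with $s=\omega+\varepsilon/8$.

STEP 2. Put $\tau=\omega/16$. For $i=-1,0,\dots,6$, run two consecutive stages at the level $\alpha+i\omega/2$, starting from $x$. At the first $i$ for which both succeed, replace $x$ by the result, $\alpha$ by this level and $\omega$ by $\omega/2$, and go to Step 1. If there is no such $i$, return $x^0$. Vectors adjoined to $V$ are always kept.

END of Procedure.

There are at most $16(\log_2(GR/\varepsilon)+3)\le\Lambda$ stages. Along them, $T$ does not decrease, and $\kappa\le R$ does not increase.

For the analysis, fix $V^\star$ satisfying (3) with the given $k$. Put $\gamma_{tj}=\operatorname{dist}(a_{tj},V)$, where $V$ is the subspace in force during the passes at time $t$. Call the rows $(j,\nu)$ *new* at time $t$ if

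$$\gamma_{tj}>2\big(\operatorname{dist}(a_{tj},V^\star)+\varepsilon/R\big).$$

Let $\chi_e$ be the conditional probability, given the past, that the $e$th draw in Step 5 of the whole run selects a new row.

LEMMA 4. *With probability at least $1-e^{-\Lambda}$, both of the following hold.*

(a) *$\gamma_{tj}\le\sigma_{tj}\le2\gamma_{tj}$ for every $j$, whenever $t$ opens an epoch.*

(b) *$\sum_e\chi_e\le6k\Lambda$.*

PROOF. Given the past, an estimate in (a) fails only if a $\chi^2$ variable with $64\Lambda$ degrees of freedom is less than half, or more than twice, its mean. This has probability at most $2e^{-4\Lambda}$. By (4), there are at most $e^\Lambda$ estimates.

Let $I_e$ indicate that the $e$th draw is new. Divide each gradient so drawn by its distance from $V^\star$ plus $\varepsilon/R$. Lemma 3 applies with $K=GR/\varepsilon$, so $\sum I_e\le k\Lambda$. The conditional mean of $\exp(-I_e)$ is at most $\exp(-\chi_e/2)$. Therefore $\mathbb E\exp\sum_e(\chi_e/2-I_e)\le1$. By Markov's inequality, $\sum\chi_e\le2k\Lambda+4\Lambda$ except with probability $e^{-2\Lambda}$. Adding the failure probabilities proves the lemma. ∎

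In Lemmas 5–7 we assume that (a) and (b) hold.

LEMMA 5. *At time $t$, we have $\sigma_{tj}\le2\gamma_{tj}$ for every $j$. Each row $(j,\nu)$ of positive weight satisfies $\nu\sigma_{tj}\le1/\rho$. The sum of its entries of $r^2$, over all passes of the stage up to time $t$, is at most $1/4$.*

PROOF. The first claim follows by induction within an epoch, since $\gamma_{tj}\ge\gamma_{t-1,j}-\pi_{tj}$ there.

Every pass has $|v|\le\rho$, because $D(z',z)\le\delta$. Put $e_j=a_{tj}-b_j$. Let $Q_j$ be the running sum of $\langle e_j,v\rangle^2/\rho^2$ over the passes of the current block, which opened at time $t'$. The update of $b_j$ lowers $|e_j|^2$ by $\langle e_j,v\rangle^2/|v|^2$, so it does not increase $(Q_j+|e_j|^2)^{1/2}$. Moving from time $s-1$ to $s$ increases this quantity by at most $\pi_{sj}$. Thus

$$\max\big\{(Q_j+|e_j|^2)^{1/2},\ \gamma_{tj}\big\}\le\sigma_{t'j}+\sum_{t'<s\le t}\pi_{sj}.$$

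Square, use the Cauchy–Schwarz inequality, and sum over the blocks. This gives $\gamma_{tj}^2\le\Upsilon_{tj}$ and $\sum\langle e_j,v\rangle^2\le\rho^2\Upsilon_{tj}$. The remaining claims follow from $2\nu\rho\sqrt{\Upsilon_{tj}}\le1$. ∎

LEMMA 6. *If $\alpha\ge\alpha^\star$, the stage succeeds.*

PROOF. We first show that, at every moment of the stage,

$$\sum_{\text{accepted passes}}\lambda\langle p,u(x^\star)\rangle\le\Lambda. \tag{11}$$

For $j=(i,y)$, put $\beta=\beta_i(y)$ and $h=|a_{tj}-a_i(y)|$. By (6), $\ell_{tj}(x^\star)\le-\beta-h^2/(2L)$. If the row is not new, then Lemma 5 and (3) give $\sigma_{tj}\le4h+8k^{3/2}(\varepsilon+\beta)/R$. Hence

$$\ell_{tj}(x^\star)+\theta\sigma_{tj}-\tau\le-\beta+8L\theta^2+\frac{8\theta k^{3/2}}R(\varepsilon+\beta)-\tau\le0,$$

since (9) implies $8L\theta^2\le\tau/2$ and $8\theta k^{3/2}/R\le1/128$.

For a new row of positive weight, the entry of $u(x^\star)$ is at most $\theta/\rho=189\Lambda/m$. Allowing for one unfinished epoch, the total mass that the vectors $\lambda p$ give to new rows is at most $\Lambda^3(1+\sum\chi_e)\le7k\Lambda^4$. Now (9) gives (11).

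Next put $\Psi=\log W+D(x^\star,z)$. The null row keeps weight $1$, so $\log W\ge0$. Initially $\Psi\le2\Lambda$, and Step 2 does not increase $\Psi$. By Lemma 5, the entries of $r$ are at most $1/2$ in modulus on rows of positive weight.

*Rejected pass.* The variational inequality for relative entropy gives

$$2\langle p,r\rangle\le\mathrm{KL}(p\|q)+\log\langle q,e^{2r}\rangle\le\delta+2\langle q,r\rangle+4\langle q,r^2\rangle.$$

Since $\langle p-q,r\rangle=\rho|g|>\delta$, we get $\langle q,r^2\rangle>\delta/4$. As $e^{-r^2}\le1-r^2/2$, the pass lowers $\Psi$ by at least $\delta/8$.

*Accepted pass.* Mark updated values by $+$, and put $\hat u=u(z)+B(z'-z)=u(z')-r$. Since $e^{\lambda r-r^2}\le1+\lambda r$,

$$\log\frac{W^+}W=\log\langle q,e^{\lambda\hat u}\rangle+\log\langle p,e^{\lambda r-r^2}\rangle\le\lambda\langle p,u(z')\rangle-\mathrm{KL}(p\|q).$$

Put $\Theta=D(x^\star,\zeta_{t-1})-D(x^\star,z')-D(z',\zeta_{t-1})$. Since $B^\top p+E^\top q=A^\top p-g$, the optimality condition for (10) gives

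$$\lambda\langle A^\top p-g,z'-x^\star\rangle\le\lambda\Theta+D(x^\star,z)-D(x^\star,z')-D(z',z).$$

The projection is nonexpansive and $\rho|g|\le\delta$, so

$$D(x^\star,z^+)\le D(x^\star,z')-\lambda\langle g,z'-x^\star\rangle+\delta/4.$$

Adding these three inequalities, and using $u(z')-u(x^\star)=A(z'-x^\star)$, we obtain

$$\Psi^+-\Psi\le\lambda\langle p,u(x^\star)\rangle+\lambda\Theta-\Delta(\lambda)+\delta/4. \tag{12}$$

Here $\Delta(\lambda)=\delta$ unless the pass completes time $t$.

For a completed time, the numbers $\lambda$ sum to $1$. Jensen's inequality gives

$$\sum\lambda\Theta\le D(x^\star,\zeta_{t-1})-D(x^\star,\zeta_t)-D(\zeta_t,\zeta_{t-1}).$$

For an unfinished time, the sum is at most $D(x^\star,\zeta_{t-1})$. Let $n'$ count the passes so far that did not complete a time. Summing over all passes and using (11), we find at every moment

$$\Psi+\sum_{t\text{ completed}}D(\zeta_t,\zeta_{t-1})+\frac{n'\delta}8\le2\Lambda+\Lambda+\Lambda+\frac{T\delta}4<5\Lambda.$$

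Thus $n'<40T$, and none of the failure conditions occurs. ∎

LEMMA 7. *At any level $\alpha$, a successful stage satisfies*

$$F(x_T,V_{\rm out},\alpha)\le\tfrac12F(x_0,V_{\rm in},\alpha)+\tau,$$

*where $V_{\rm in}$ and $V_{\rm out}$ are its initial and final subspaces.*

PROOF. Fix $j$ and omit it. By (8), $\Upsilon_T\le\tau^2/R^2+8\Lambda^2G^2+8L^2R^2$. Hence $R\sqrt{\Upsilon_T}/\tau\le2^\Lambda$, and some row $(j,\nu)$ keeps a positive weight. The largest such $\nu$ satisfies $1/\nu\le4\rho\sqrt{\Upsilon_T}$. The logarithm of its final weight is at most $5\Lambda$. By Lemma 5 and the affinity of $\ell_t$,

$$\sum_t\big(\ell_t(\zeta_t)+\theta\sigma_t-\tau\big)\le\frac{5\Lambda+1/4}{\nu}\le21\Lambda\rho\sqrt{\Upsilon_T}. \tag{13}$$

We now charge the initial model error of each block to the margins of the preceding block. Let $t_1,\dots,t_{\Lambda^2}$ open the blocks, and put $t_{\Lambda^2+1}=T$. Define

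$$P_b=\sum_{t_b<s\le t_{b+1}}\pi_s,\qquad \Pi^2=m\sum_s\pi_s^2,\qquad Z^2=\sum_{b=2}^{\Lambda^2+1}\gamma_{t_b}^2.$$

Then $\sum_bP_b^2\le\Pi^2$. Suppose that $t$ lies in block $b$ and that its epoch opens at $t'$. Step 1 gives $\gamma_{t'}\le\sigma_{t'}\le\sigma_t+2P_b$. Since $V$ only grows, $\gamma_{t_{b+1}}\le\gamma_{t'}+P_b\le\sigma_t+3P_b$. Average over $t$ in the block, and take the Euclidean norm over $b$. This proves the first of the bounds

$$Z\le\frac1m\sum_t\sigma_t+3\Pi,\qquad\sqrt{\Upsilon_T}\le\frac\tau R+3\gamma_1+3Z+2\Pi. \tag{14}$$

The second follows from $\sigma_{t_b}\le2\gamma_{t_b}$. Also,

$$\gamma_{\rm out}:=\operatorname{dist}(\nabla\phi(x_T),V_{\rm out})\le Z+LR/T.$$

Insert (13) and the second bound of (14) into Lemma 2, and add $2T\kappa\gamma_{\rm out}$. Since $T\kappa=63\Lambda\rho$ and $\Lambda\rho\le R$,

$$\begin{aligned}2T\big(\phi(x_T)+\kappa\gamma_{\rm out}\big)\le{}&T\big(\phi(x_0)+\kappa\gamma_1\big)+(T+21)\tau+\frac{131LR^2}T\\&+189\Lambda\rho Z-\theta\sum_t\sigma_t+42\Lambda\rho\Pi-\frac{\Lambda^2\Pi^2}{4L}.\end{aligned}$$

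By the first bound of (14), the last line is at most

$$609\Lambda\rho\Pi-\frac{\Lambda^2\Pi^2}{4L}\le\frac{609^2LR^2}T.$$

After division by $2T$, the total error is at most $\tau/2+11\tau/T+2\cdot10^5LR^2/T^2$. By (9), this is at most $\tau$. Finally, $\gamma_1=\operatorname{dist}(\nabla\phi(x_0),V_{\rm in})$. Take the maximum over $j$. ∎

THEOREM 1. *Let (A1)–(A3) hold, and let $k\ge k_\varepsilon$ for some solution $x^\star$. The procedure makes at most*

$$C\big(\sqrt{LR^2/\varepsilon}+k\Lambda^7\big)$$

*calls, where $C$ is an absolute constant. With probability at least $1-e^{-\Lambda}$, it returns an $\varepsilon$-solution.*

PROOF. In a stage, the passes, the Gaussian estimates and the draws take $O(T)$ calls. All the projections at the start of a block take $\dim V$ calls together. Since $\dim V\le\Lambda\cdot T/\Lambda^3$, the $\Lambda^2$ blocks take at most $T$ further calls. Now sum $T=O(R\sqrt{L/\omega}+k\Lambda^6)$ over the stages. There are at most $\Lambda$ of them, and at most $16$ for each value of $\omega$. This gives the stated count.

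On the event of Lemma 4, we claim that at every visit to Step 1,

$$F(x,V,\alpha)\le\omega,\qquad\alpha\le\alpha^\star+\omega. \tag{15}$$

This holds initially. It is preserved when $V$ grows or $\kappa$ decreases.

Suppose that (15) holds and $\omega>\varepsilon/4$. Lemma 1 gives $\alpha^\star\le\alpha+2(\omega+\varepsilon/8)\le\alpha+3\omega$. By Lemma 6, some trial in Step 2 succeeds. The first successful level is at most $\alpha^\star+\omega/2$. Indeed, either it equals $\alpha-\omega/2$, or the preceding level failed and was therefore less than $\alpha^\star$.

At each trial level, $F$ is initially at most $3\omega/2$. Two applications of Lemma 7 reduce it to at most $3\omega/8+3\tau/2<\omega/2$. This proves (15) by induction.

At termination, Lemma 1 gives a feasible point with

$$\psi(x')\le\alpha+2\omega+\varepsilon/4\le\alpha^\star+3\omega+\varepsilon/4\le\alpha^\star+\varepsilon.\qquad∎$$

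REMARK 1. If no bound on $k_\varepsilon$ is known, run the procedure with $k=k_0,2k_0,4k_0,\dots$, where $k_0=\lceil\Lambda^{-7}\sqrt{LR^2/\varepsilon}\,\rceil$. Keep the best feasible output; one call checks feasibility and cost. After $O(\sqrt{LR^2/\varepsilon}+k_\varepsilon\Lambda^7)$ calls, the point kept is an $\varepsilon$-solution with probability at least $1-e^{-\Lambda}$. This variant does not supply a stopping test.

## 4. A LOWER BOUND

We need a randomized version of Nemirovsky's bound for linear equations [16], in a dimension proportional to the number of queries. The use of rotational invariance in its proof follows [17].

LEMMA 8. *There is an absolute constant $c_0>0$ with the following property for all large $N$. Suppose that a randomized method receives $b=Kx^\star$, where $K\in\mathbb R^{N\times2N}$, $\|K\|\le1$ and $|x^\star|\le1$. Suppose that on every such input it finds, with probability at least $2/3$, a point with $|Kx-b|\le c_0/N$. Then its worst-case number of products with $K$ and $K^\top$ exceeds $c_0N$.*

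PROOF. Let $\Xi$ be a standard Gaussian $N\times2N$ matrix. Let $P$ be an independent, uniformly random orthogonal projection of $\mathbb R^{2N}$ with rank $\varrho\in\{N-1,N\}$. Put

$$A=\Xi P,\qquad K=\frac A{3\sqrt N},\qquad b=\frac{e_1}{60\sqrt N}.$$

If $\varrho=N$, then $AA^\top$ is Wishart with $N$ degrees of freedom. So $\|K\|\le1$ with probability tending to one, and $|A^+e_1|^{-2}$ has the $\chi^2_1$ law, where $A^+$ is the pseudoinverse. Thus the input is admissible, with $x^\star=A^+e_1/20$, with probability at least $0.95$. The method therefore reaches the required residual with probability greater than $0.6$.

If $\varrho=N-1$, the range of $K$ is a uniformly random hyperplane. Its distance from $b$ is at least $1/(1200N)$ with probability at least $0.95$. For $c_0<1/1200$, the required residual is reached with probability at most $0.05$.

One more product reveals the residual. So the laws of the transcripts in the two cases have total variation distance greater than $1/2$. We show that this is impossible with $c_0N+1$ products, even if extra information is revealed.

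We maintain subspaces $V'\subset\mathbb R^{2N}$ and $U'\subset\mathbb R^N$, initially the whole spaces, such that $A$ is known on $V'^\perp$ and maps $V'$ into $U'$. Given the history after $t$ products, its restriction to $V'$ has the form $A'=\Xi'P'$. Here $\Xi'$ is standard Gaussian, and $P'$ is an independent uniform projection of $V'$ with rank $\varrho'=\varrho-t$. It suffices to consider unit queries in $V'$ or $U'$.

- For a query $v\in V'$, reveal $P'v$ and $A'v$. Replace $V'$ by the orthogonal complement in $V'$ of $\operatorname{span}(v,P'v)$. The variable $|P'v|^2$ has the $\mathrm{Beta}(\varrho'/2,(\dim V'-\varrho')/2)$ law.
- For a query $u\in U'$, reveal $w=A'^\top u$ and $A'w$. Replace $U'$ by $U'\cap u^\perp$ and $V'$ by $V'\cap w^\perp$. The variable $|w|^2$ has the $\chi^2_{\varrho'}$ law.

In both cases, the subspace removed from $V'$ is $P'$-invariant and carries rank one. Rotations fixing it pointwise show that the remaining projection is uniform. Orthogonal blocks of $\Xi'$ are independent, so the conditional description persists. Given the scalar just named, the rest of the answer consists of a uniform direction and Gaussian coordinates, whose law does not depend on $\varrho$.

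The relative entropy between $\chi^2_s$ and $\chi^2_{s\pm1}$ is $O(1/s)$, because $(\log\Gamma)''(s/2)=O(1/s)$ for the gamma function. A beta variable is a function of two independent $\chi^2$ variables. Hence each of the first $N/4$ products contributes $O(1/N)$ to the relative entropy between the transcripts. By the chain rule and Pinsker's inequality, their total variation distance is $O(\sqrt{c_0+1/N})$. This is a contradiction for small $c_0$ and large $N$. ∎

Now let $a:\Omega\to\mathbb R^{n_0}$ and $\beta:\Omega\to[0,\infty)$ be Hölder continuous, with

$$0\in\operatorname{conv}\{a(y):\beta(y)=0\}. \tag{16}$$

This is the optimality condition at an interior solution when $l=0$. Define $k_\varepsilon$ from $(a,\beta)$ by (3). Let $\mathcal F(a,\beta)$ consist of the problems with $l=0$, with $X$ the ball of radius $R/2$ about the origin of any $\mathbb R^n$, and with

$$f_0(x,y)=\langle a(y),U(x-x^\star)\rangle-\beta(y)+\frac L2|\tilde U(x-x^\star)|^2.$$

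Here $x^\star\in X$, and $U,\tilde U$ are linear maps of norm at most $1$.

By (16), $x^\star$ is a solution and $\alpha^\star=0$. The gradients there are $U^\top a(y)$, so each member has critical dimension at most $k_\varepsilon$. Assumptions (A1)–(A3) hold uniformly. Theorem 1 therefore solves the whole family in $O(\sqrt{LR^2/\varepsilon}+k_\varepsilon\Lambda^7)$ calls.

THEOREM 2. *Suppose that a randomized method, which may know $a$ and $\beta$, makes at most $Q$ calls and finds an $\varepsilon$-solution of each member of $\mathcal F(a,\beta)$ with probability at least $2/3$. Then, for an absolute constant $c>0$,*

$$Q\ge c\big(\sqrt{LR^2/\varepsilon}+k_\varepsilon\big)-1.$$

PROOF. It suffices to treat each term separately when it is large. We use Lemma 8, scaled by $R/2$. In both reductions, a call can be simulated from $b$ and at most three products with $K$ or $K^\top$.

First take $U=0$ and $\tilde U=K$. An $\varepsilon$-solution satisfies $|K(x-x^\star)|\le\sqrt{2\varepsilon/L}$. Lemma 8 applies with $N$ a small multiple of $\sqrt{LR^2/\varepsilon}$.

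For the second term, put $k=k_\varepsilon-1$ and $\hat a(y)=Ra(y)/(\varepsilon+\beta(y))$. Every subspace of dimension at most $k$ is at distance greater than $k^{3/2}$ from some $\hat a(y)$. Choose $y_1,\dots,y_k$ to maximize the volume spanned by the vectors $\hat a(y_j)$. Then each is at distance greater than $k^{3/2}$ from the span of the others.

Let $S$ have these vectors as rows. The diagonal entries of $(SS^\top)^{-1}$ are the inverse squares of those distances, so its trace is less than $k^{-2}$. Hence at least $k/2$ singular values of $S$ are at least $s_0=k^{3/2}/\sqrt2$. Let $H_0\subset\mathbb R^k$ be the span of the corresponding left singular vectors.

By Kashin's theorem [18], $\mathbb R^k$ has a subspace of dimension at least $3k/4$ on which $\|r\|_1\ge c_1\sqrt k\,|r|$, with $c_1>0$ absolute. Intersect it with $H_0$ and with $\{\sum r_j=0\}$. The resulting space $H_1$ has dimension at least $k/4-1$, and

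$$\max_jr_j\ge\frac{\|r\|_1}{2k}\ge\frac{c_1|r|}{2\sqrt k},\qquad r\in H_1.$$

Let $N=\lfloor c_2k\rfloor$ with $c_2$ small, and let $I:\mathbb R^N\to H_1$ be an isometric embedding. Take $\tilde U=0$ and $U=s_0S^+IK$. Then $\|U\|\le1$ and $SU=s_0IK$.

At an $\varepsilon$-solution, every entry of $SU(x-x^\star)$ is at most $R$. Therefore

$$|K(x-x^\star)|\le\frac{2\sqrt2\,R}{c_1k}\le\frac{c_0R}{2N}$$

if $c_2$ is small enough. Lemma 8 gives $3Q>c_0N$. ∎

## 5. EXAMPLES

We estimate $k_\varepsilon$ in four situations, always under (A1)–(A3). Orders in $\varepsilon$ are uniform in $n$, with the other constants fixed.

EXAMPLE 1. *Smooth dependence on the index.* Let $\Omega=[0,1]^d$ and $s>0$. Suppose that the derivatives of order $\lceil s\rceil-1$ of each $a_i$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $H$.

Divide $\Omega$ into $N^d$ equal cubes. The Taylor coefficients at their centres span a space of dimension $O(N^d)$, which is within $O(HN^{-s})$ of every $a_i(y)$. Hence

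$$k_\varepsilon\le C_{d,s,l}\Big(1+(HR/\varepsilon)^{2d/(3d+2s)}\Big). \tag{17}$$

The exponent is sharp. Take $\beta=0$, and let $a$ be a smooth bump of height $c_{d,s}HN^{-s}$ in each cube, with mutually orthogonal directions. A subspace of dimension at most $N^d/2$ is at distance at least $1/\sqrt2$ from one of these unit directions. A suitable $N$ therefore reverses (17), up to a constant. Condition (16) holds because $a$ vanishes on the boundaries of the cubes. The resulting family satisfies (A2) with $\mu=\min\{s,1\}$, $M=O(HR)$ and $G=O(H+LR)$.

Theorems 1 and 2 thus give the worst-case complexity

$$\sqrt{LR^2/\varepsilon}+(HR/\varepsilon)^{2d/(3d+2s)},$$

up to the factor $\Lambda^7$ on the second term. For $d<2s$, it is exactly $\Theta(\sqrt{LR^2/\varepsilon})$ as $\varepsilon\to0$. For $d>2s$, it is of strictly higher order. When $d=s=1$, the second term has order $\varepsilon^{-2/5}$.

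EXAMPLE 2. *An interval, with no bound on mixed derivatives.* Let $\Omega=[0,1]$. Assume, in the manner of [1], only that the functions are $M$-Lipschitz in $y$, and let this hold for all $x$ within distance $R$ of $X$. Applying (6) to $f_i(\cdot,y)$ and $f_i(\cdot,y')$ gives

$$|a_i(y)-a_i(y')|\le\frac{2M|y-y'|}{h}+\frac{Lh}2,\qquad0<h\le R.$$

With $h=R|y-y'|^{1/2}$, Example 1 applies with $s=1/2$ and $HR=2M+LR^2/2$. So $O(\varepsilon^{-1/2}\Lambda^7)$ calls suffice.

EXAMPLE 3. *Nondegenerate contact points in any dimension.* Suppose that there are $N$ pairs $(i,\bar y)$ with the following property. For each $(i,y)$, one of them, with the same $i$, satisfies

$$|a_i(y)-a_i(\bar y)|\le H|y-\bar y|,\qquad\beta_i(y)\ge\eta|y-\bar y|^2,$$

where $\eta>0$. Let $V^\star$ be spanned by the vectors $a_i(\bar y)$. Since $h/(\varepsilon+\eta h^2)\le(4\eta\varepsilon)^{-1/2}$,

$$k_\varepsilon\le N+\Big\lceil\big(H^2R^2/(4\eta\varepsilon)\big)^{1/3}\Big\rceil.$$

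The complexity is then $O(\sqrt{LR^2/\varepsilon})$ as $\varepsilon\to0$, for every $d$.

Suppose, moreover, that the first-order Taylor remainder of $a_i$ at $\bar y$ is at most $H_2|y-\bar y|^2$. Adding the first derivatives to $V^\star$ gives

$$k_\varepsilon\le N(d+1)+\lceil(H_2R/\eta)^{2/3}\rceil$$

for all $\varepsilon$. For data affine in $x$, we may take $L=\varepsilon/R^2$, and $O(\log^7(1/\varepsilon))$ calls suffice.

EXAMPLE 4. *Few independent nearly active inequalities.* Fix $\bar\beta\ge0$. Let $N$ be the dimension of the span of the gradients $a_i(y)$ with $\beta_i(y)<\bar\beta$. Then

$$k_\varepsilon\le N+\Big\lceil\big(GR/(\varepsilon+\bar\beta)\big)^{2/3}\Big\rceil.$$

The choice $\bar\beta=0$ recovers the exponent $2/3$ of [8,9]. For finite $\Omega$, take $\bar\beta$ to be the smallest positive slack, or any $\bar\beta\ge GR$ if all slacks vanish. The bound is then independent of $\varepsilon$, and the number of inactive inequalities enters Theorem 1 only through $\Lambda$.

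## 6. CONCLUSION

For smooth convex data satisfying (A1)–(A3), the extra number of evaluations caused by a continuum of inequalities is bounded, up to a polylogarithmic factor, by the critical dimension (3). This number depends only on the gradients and slacks at one solution. On each family $\mathcal F(a,\beta)$ it is also a lower bound. In particular, weighted integrals attain the rate of smooth unconstrained minimization on an interval with Lipschitz gradients, and in every index dimension under the nondegeneracy of Example 3.

The results concern the number of calls. The constants are large, the model problems (10) are assumed to be solved exactly, and no claim is made about running time. We have not determined the best power of $\Lambda$, or whether a deterministic method can attain the bound of Theorem 1.
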